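# Differentially Private Testing in Log-Linear Models: One Additive Sample Cost for Every Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Private hypothesis tests are usually designed one statistic at a time, and each needs more data than its classical counterpart. We show that in well-conditioned exponential families, one additive cost in sample size pays for all tests at once.

Consider any hierarchical log-linear model with $k$ free parameters and cell probabilities within a constant factor of uniform. We give a polynomial-time $(\epsilon,\delta)$-differentially private algorithm that sets aside $\tilde O(k/\epsilon^2)$ records and then replaces each of the next $n$ records, on arrival, by a synthetic one. If the model holds, the outputs are jointly within total variation $\zeta$ of $n$ independent draws from the population. Here $\tilde O$ hides powers of $\log(nk/\epsilon\delta\zeta)$. Every classical test therefore keeps its significance and its power, up to $\zeta$. No relation between $n$ and $k$ is assumed. For sufficiently small inverse-polynomial $\zeta$ and $\delta$, every such model requires $\min\{n,\,k/(8\epsilon^2)-1\}$ additional records.

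The sample bound extends to exponential families whose sufficient statistic is sub-exponential, has norm $O(\sqrt k)$, and has covariance bounded below. These include zero-field Ising models under Dobrushin's condition.

## 1 Introduction

Analysts of categorical data rely on a large stock of tests, among them Pearson's test, Fisher's exact test, and likelihood ratio tests between log-linear models. When the records describe people, the results may have to be released under *differential privacy* [DMNS06]. The usual method is to add noise to the cell counts.

Gaboardi, Lim, Rogers and Vadhan [GLRV16] showed that classical tests can be badly miscalibrated on noisy counts, and they recalibrated two of them. They also observed that at $\epsilon=0.1$ their Laplace-noise tests on $2\times2$ tables recovered the classical power with fewer than 3000 more records. The cost of privacy looked additive, where a factor of $1/\epsilon$ might have been expected. They left the analysis of effective sample size to future work.

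We study a strong form of that question. How many additional records make a private release as good as $n$ raw records for *every* test, with no recalibration? It suffices to output $n$ private records whose joint law is that of a real sample. Sampling from a fitted model does not achieve this, because the outputs carry the estimation error on top of their own sampling error. The problem is hardest when the number of parameters is close to $n$, where normal approximations to the usual estimators are unavailable.

### 1.1 Contributions

Our main result (Theorem 7.1) concerns hierarchical log-linear models with $k$ free parameters and cell probabilities within a constant factor of uniform. The algorithm `PrivSample` privately turns

$$n+\tilde O(k/\epsilon^2)$$

records into $n$ records that are within total variation $\zeta$ of a real sample. The additional cost depends only polylogarithmically on $n$ and $1/\zeta$. The fraction of data lost therefore tends to zero as soon as $n$ exceeds $k/\epsilon^2$ by a large enough polylogarithmic factor.

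The model need not be decomposable, and the table may have exponentially many cells. The algorithm makes one pass over the data and runs in polynomial time. Privacy holds for all inputs, while accuracy requires the model to hold.

Theorem 7.2 proves the same sample bound, without a running time claim, for families with a nondegenerate sub-exponential sufficient statistic of norm $O(\sqrt k)$. Here the cell probabilities may be very far from uniform.

Theorem 7.4 gives a lower bound for each individual model. When $n\ge k/\epsilon^2\ge16$ and $\zeta,\delta$ are small inverse polynomials, it matches the upper bound up to logarithmic factors.

The main tool has content even without privacy. For the models of Theorem 7.1, it uses $\tilde O(k)$ records to produce an estimator of the natural parameter whose whole law is close in total variation to a spherical Gaussian centered at the truth (Theorem 5.2). Its variance is within logarithmic factors of the parametric rate.

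### 1.2 Overview of the method

Suppose that records have law $P(x)=Q(x)e^{\langle\theta,\phi(x)\rangle}$, and that we hold a vector $W\sim N(\sigma^2\theta,\sigma^2I)$. Then $W+\phi(x)$ is sufficient for the pair $(W,x)$. We can therefore redraw the pair given this sum, without knowing $\theta$. The new record has law $P$ and depends only weakly on the old one. The new $W$ has its original law, so it can be *reused*. A chain of $O(\log n)$ such vectors protects $n$ records.

The difficulty is to obtain $W$, whose mean is unknown, from only $\tilde O(k/\epsilon^2)$ records. We first show how to turn bounded i.i.d. vectors into a Gaussian observation of their mean. We then follow the noiseless gradient descent that solves the likelihood equations at the population mean. We never see its iterates, but we maintain a Gaussian observation of each one.

## 2 Related Work

Private chi-squared tests were developed in [GLRV16, WLK15, KR17]. Optimal private tests are known for binary data [AS18, AV23], and tests of asymptotic relative efficiency one are known for simple and monotone likelihood ratio hypotheses [CPA26]. Smith [Smi11] showed that privacy need not change the limit law of a wide class of estimators. These results treat one procedure at a time.

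Private sampling was introduced in [RSSS21]. Cheu and Nayak [CN24] produce $n$ samples from an arbitrary distribution on $d$ cells using $O(nd\log(1/\delta)/(\zeta\epsilon^2))$ records. Their outputs are exactly independent. They ask what can be done if only the joint law must be accurate, which is our requirement. We assume more about the distribution, and our cost is additive.

Near-optimal private multi-sampling for Gaussian distributions was obtained in [ZYE26], and [AAB+26] builds private samplers from general non-private learners. Private synthetic data that preserves the two-way marginals of arbitrary data is cryptographically hard to produce [UV11]. That result does not apply here, since we require accuracy only under the model.

The closest statistical precedents are Awan and Cai [AC20] and Barber and Janson [BJ22]. They resample data given an approximately sufficient estimator, and their error bounds rest on local expansions of the likelihood. Our resampling step conditions on an exactly sufficient statistic. The classical normal approximation for the maximum likelihood estimator in growing dimension assumes $k^2=o(n)$ [Por88]. Our estimator avoids this condition at a logarithmic cost in variance.

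We borrow several ideas:

- A reusable auxiliary variable that conserves a sum appears in Creutz's demon algorithm [Cre83]. The independence of our outputs is an analogue of Burke's theorem [Bur56].
- The schedule in Section 6 adapts the binary tree mechanism [DNPR10, CSS11].
- Splitting Gaussian observations, and truncating nearly positive signed kernels, are used in average-case reductions [MW15, BBH18].
- The proof of Theorem 5.1 is a Lindeberg interpolation, and the lower bound is a fingerprinting argument [BUV14, DSS+15].

## 3 Differential Privacy Preliminaries

Records lie in a finite set $\mathcal U$. Two databases are *neighbors* if they have the same size and differ in one record. Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$, and

$$\epsilon_*=\epsilon/\log(2/\delta).$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $[u]_b$ for the number $u$ clipped to $[-b,b]$.

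**Definition 3.1** ([DMNS06, DR14]). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(x)\in E]\le e^\epsilon\Pr[\mathcal M(x')\in E]+\delta$ for all neighbors $x,x'$ and all events $E$.

From now on, "private" means $(\epsilon,\delta)$-differentially private. We use three standard facts.

**Lemma 3.2** (see [DR14]).

(a) Suppose an algorithm reads fixed disjoint blocks of records in turn, each through a private mechanism that may depend on earlier outputs. Then the algorithm is private, and so is any post-processing of it.

(b) Suppose that for all neighbors $x,x'$, the log density ratio of $\mathcal M(x)$ to $\mathcal M(x')$ exceeds $\epsilon$ with probability at most $\delta$ under $\mathcal M(x)$. Then $\mathcal M$ is private.

(c) For an absolute constant $C$, the laws $N(u,\sigma^2I)$ and $N(u',\sigma^2I)$ satisfy the inequality of Definition 3.1 whenever $\sigma\ge C|u-u'|\sqrt{\log(2/\delta)}/\epsilon$.

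## 4 Hypothesis Testing Preliminaries

**Definition 4.1.** An *$(n,r,\zeta)$-sampler* for a class $\mathcal P$ maps $n+r$ records to $n$ records. For every $P\in\mathcal P$, its output on input drawn from $P^{n+r}$ must be within total variation $\zeta$ of $P^n$.

Any test can be run on the output of a private sampler, and the result is private. At every $P\in\mathcal P$, its rejection probability is within $\zeta$ of its rejection probability on $n$ real records. So Type I error rises by at most $\zeta$ and power falls by at most $\zeta$. The same bound holds for the joint law of any number of tests, even adaptively chosen ones.

We first work with the following models.

**Definition 4.2.** Let $K,R\ge1$. A known distribution $Q$ on $\mathcal U$ and a map $\phi:\mathcal U\to\mathbb R^D$ form a *$K$-regular model of radius $R$* if

$$|\phi(x)|\le R\ \text{ for all }x,\qquad K^{-1}I\preceq \mathbb E_Q\,\phi\phi^\top\preceq KI .$$

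The class $\mathcal P_\beta$ consists of the probability distributions $P(x)=Q(x)e^{\langle\theta,\phi(x)\rangle}$ such that $|\theta|\le K$ and the set $\{x:|\langle\theta,\phi(x)\rangle|>K\}$ has probability at most $\beta$ under both $P$ and $Q$.

In applications, one coordinate of $\phi$ is constant and absorbs the normalization. Taking traces gives $D\le KR^2$. In Sections 5 and 6, $C$ and $c$ denote positive constants that depend only on $K$ and may change from line to line.

**Lemma 4.3** (Splitting). Let $G\sim N(\theta,s^2I)$.

(a) If $s\|\Phi\|\le\tau$, then adding independent $N(0,\tau^2I-s^2\Phi\Phi^\top)$ noise to $\Phi G$ gives the law $N(\Phi\theta,\tau^2I)$.

(b) If $w_j>0$ and $\sum_jw_j\le1$, then from $G$ we can generate independent vectors $G_j\sim N(\theta,(s^2/w_j)I)$ without knowing $\theta$.

*Proof.* Part (a) follows by adding covariances. For (b), apply (a) with $\tau=s$ to the matrix obtained by stacking the blocks $\sqrt{w_j}I$, and rescale each block. ∎

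**Lemma 4.4** (Matrix Chernoff bound, a case of [Tro12]). Let $V_1,\dots,V_{2M}\in\mathbb R^D$ be i.i.d., with $|V_i|\le b$ and $\mathbb EV_iV_i^\top\preceq vI$. Then

$$\Pr\Big[\big\|\textstyle\sum_iV_iV_i^\top\big\|>5Mv\Big]\le De^{-Mv/b^2}.$$

We also use that $N(u,s^2I)$ and $N(u',s^2I)$ are within total variation $|u-u'|/s$.

## 5 Private Estimators with a Gaussian Law

The parameter $\Lambda\ge1$ controls the errors in this section. It will be logarithmic in the end.

### 5.1 Estimating a mean: `GaussMean`

We give each input vector a slightly skewed Gaussian weight. The skew carries the mean. Added noise then completes the covariance to a fixed multiple of the identity.

> **Algorithm 1.** `GaussMean`$(V_1,\dots,V_{2M};v)$
>
> 1. Put $a=\sqrt{2\Lambda}$. Draw $J=\min\{\mathrm{Poisson}(M),2M\}$.
> 2. For each $i\le J$, draw $z_i\sim N(0,1)$. If $-a\le z_i<0$, flip its sign with probability $|z_i|/a$.
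> 3. Put $\Sigma=\sum_{i\le J}V_iV_i^\top$ and $\rho(t)=\sqrt{7Mv-\min\{t,6Mv\}}$.
> 4. With independent $\xi,\xi'\sim N(0,I)$, and $\rho$ applied to eigenvalues, put
> $$U=\sum_{i\le J}z_iV_i+\rho(\Sigma)\xi+\sqrt{Mv}\,\xi' .$$
> 5. Return $aU/M$.

**Theorem 5.1.** Let $M\ge3\Lambda$ and $Mv\ge\Lambda b^2$, and let all inputs have norm at most $b$.

(a) Suppose the inputs are i.i.d. with mean $\mu$ and $\mathbb EVV^\top\preceq vI$. Then the output is within total variation $(M+D+1)e^{-\Lambda}$ of $N(\mu,(16\Lambda v/M)I)$.

(b) If $Mv\ge Cb^2/\epsilon_*^2$ for a large absolute constant $C$, the algorithm is private.

*Proof.* (a) Let the pairs $(V_i,z_i)$ arrive at the times of a rate-one Poisson process on $[0,M]$. Let $Y_t$ and $\Sigma_t$ be the sums of $z_iV_i$ and of $V_iV_i^\top$ over arrivals up to time $t$. Fix a Borel set $E$. For $0\preceq\Sigma\preceq6MvI$, define

$$F(t,y,\Sigma)=\Pr\big[\,y+(M-t)\mu/a+(8MvI-\Sigma)^{1/2}\xi\in E\,\big].$$

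This function takes values in $[0,1]$. It is smooth in $(t,y)$ with bounded derivatives, and

$$\partial_tF=-\langle\mu,\nabla_yF\rangle/a. \tag{1}$$

Suppose $\Sigma\preceq5MvI$ and $|V|\le b$, so that $\Sigma+VV^\top\preceq6MvI$. For $Z\sim N(0,1)$, adding covariances gives the first identity below. Gaussian integration by parts then gives the second.

$$\mathbb E\,F(t,y+ZV,\Sigma+VV^\top)=F(t,y,\Sigma),$$

$$\mathbb E\big[Z\,F(t,y+ZV,\Sigma+VV^\top)\big]=\langle V,\nabla_yF(t,y,\Sigma)\rangle .$$

The density of $z_i$ relative to the law of $Z$ is $1+(z/a)\mathbf 1\{|z|\le a\}$. Removing the indicator changes the expectation of a $[0,1]$-valued function by at most $\mathbb E[|Z|\mathbf 1\{|Z|>a\}]/a\le e^{-\Lambda}$. Averaging over $V$ as well, we obtain

$$\Big|\mathbb E\,F(t,y+zV,\Sigma+VV^\top)-F(t,y,\Sigma)-\langle\mu,\nabla_yF\rangle/a\Big|\le e^{-\Lambda}. \tag{2}$$

Stop the process when $\|\Sigma_t\|$ first exceeds $5Mv$, or at time $M$ if this never happens. By (1) and (2), the drift of $F(t,Y_t,\Sigma_t)$ before stopping is at most $e^{-\Lambda}$ in absolute value. By Dynkin's formula, the expected stopped value is within $Me^{-\Lambda}$ of $F(0,0,0)$.

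Consider the event that there are at most $2M$ arrivals and $\|\Sigma_M\|\le5Mv$. On this event, the stopped value equals the conditional probability that $U\in E$. By the Poisson tail bound and Lemma 4.4, the event fails with probability at most $e^{-M/3}+De^{-\Lambda}$. Hence

$$|\Pr[U\in E]-F(0,0,0)|\le(M+D+1)e^{-\Lambda}.$$

Finally, $F(0,0,0)$ is the probability of $E$ under $N(M\mu/a,8MvI)$. Rescaling by $a/M$ proves (a).

(b) Replace $V_j$ by $V_j'$, and let $\Sigma'$ be the resulting matrix. A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Therefore

$$\|\rho(\Sigma)-\rho(\Sigma')\|_F\le\frac{2b^2}{2\sqrt{Mv}}\le b .$$

Use the same $J$, $(z_i)$ and $\xi$ in both runs. The sum of the first two terms of $U$ changes by at most $2b|z_j|+|(\rho(\Sigma)-\rho(\Sigma'))\xi|$. By Gaussian tail bounds, this is at most $Cb\sqrt{\log(2/\delta)}$ except with probability $\delta/2$. Outside that exceptional event, apply Lemma 3.2(c), with parameters $(\epsilon,\delta/2)$, to the remaining noise $\sqrt{Mv}\,\xi'$. ∎

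### 5.2 Estimating the natural parameter: `GaussMLE`

`GaussMean` gives a Gaussian observation of $m=\mathbb E_P\phi$. We need one of $\theta$, which is a nonlinear function of $m$.

**Theorem 5.2.** Consider a $K$-regular model of radius $R$, and let $0<s\le c\,\epsilon_*/(R\Lambda^2)$ for a small enough constant $c\le1/2$. Algorithm 2 is private and reads at most $C\Lambda^2/s^2$ records. For every $P\in\mathcal P_{e^{-\Lambda}}$, its output is within total variation $s^{-C}e^{-\Lambda}$ of $N(\theta,s^2I)$.

The algorithm uses the following parameters, where $c_1\le1/4$ is a small constant chosen in the proof:

$$\lambda=\frac{1}{2Ke^{K+1}},\qquad \gamma=\frac{e^{-2K-3}}{4K^2},\qquad \tau^2=\frac{c_1}{\Lambda^3},\qquad b_0=\tfrac12e^{K+1}\tau^2(1+2\sqrt\Lambda)^2,$$

$$M=\Big\lfloor\frac{\gamma\tau^2}{20Ks^2}\Big\rfloor,\qquad v=2Kb_0^2,\qquad v'=Ke^K+1,\qquad M'=\Big\lceil\frac{32\Lambda v'}{\gamma s^2}\Big\rceil .$$

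Let $\ell_0(u)=e^{u-\tau^2/2}$ for $|u|\le K+1$, and extend $\ell_0$ along its tangent lines outside this interval. Its derivative lies in $[e^{-K-2},e^{K+1}]$ and is $e^{K+1}$-Lipschitz.

> **Algorithm 2.** `GaussMLE`$(s)$
>
> Let $\hat Q$ be the empirical distribution of $\lceil e^{4\Lambda}\rceil$ draws from $Q$. These draws use no records. If $\mathbb E_{\hat Q}\phi\phi^\top$ has an eigenvalue outside $[1/(2K),2K]$, return $0$.
>
> Draw $G\sim N(0,s^2I)$. Repeat the following round $\lceil\Lambda/\gamma\rceil$ times, then return $G$.
>
> 1. Split $G$ into $G_1,G_2,G_3$ by Lemma 4.3(b), with weights $1-\gamma,\ \gamma/2,\ \gamma/2$.
> 2. Put $g_x=\langle G_2,\phi(x)\rangle$. Define
> $$\mathrm{Lin}(\eta)=\mathbb E_{x\sim\hat Q}\,\phi(x)\big\{\ell_0(g_x)+\ell_0'(g_x)(\langle\eta,\phi(x)\rangle-g_x)\big\},$$
> $$e_x(u)=\ell_0(u)-\ell_0(g_x)-\ell_0'(g_x)(u-g_x).$$
> Let $H$ be the Jacobian of the affine map $\mathrm{Lin}$.
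> 3. Draw $\tilde x_1,\dots,\tilde x_{2M}$ from $\hat Q$, and let $\Phi$ have rows $\phi(\tilde x_i)^\top$. If $\|\Phi\|^2>10KM$, return $0$. Otherwise apply Lemma 4.3(a) to $G_3$, with $\Phi$ and $\tau$, to obtain $u_1,\dots,u_{2M}$.
> 4. Let $G_{\rm res}$ be `GaussMean` of the vectors $\phi(\tilde x_i)\,[e_{\tilde x_i}(u_i)]_{b_0}$, with parameter $v$.
> 5. Let $G_{\rm dat}$ be `GaussMean` of the values of $\phi$ on $2M'$ unread records, with parameter $v'$.
> 6. Put $\Xi=\frac{s^2}{1-\gamma}(I-\lambda H)^2+16\lambda^2\Lambda\big(\frac vM+\frac{v'}{M'}\big)I$, and set
> $$G\leftarrow G_1-\lambda\big(\mathrm{Lin}(G_1)+G_{\rm res}-G_{\rm dat}\big)+N(0,s^2I-\Xi).$$

*Proof of Theorem 5.2.*

**Parameters and privacy.** For any fixed $c_1$, a small enough $c$ gives $M\ge3\Lambda R^2$. Then $M\ge\gamma\tau^2/(40Ks^2)$, so

$$16\Lambda v/M\le C\Lambda^3\tau^2s^2=Cc_1s^2,$$

with $C$ independent of $c_1$. Choose $c_1$ so that this is at most $\gamma s^2/2$. By definition, $16\Lambda v'/M'\le\gamma s^2/2$ as well.

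The eigenvalues of $\lambda H$ lie in $[\gamma,1]$, and $\lambda\le1$. Hence $\Xi\preceq(1-\gamma)s^2I+\gamma s^2I$, and step 6 is well defined. Step 3 is well defined because $10KM\cdot2s^2/\gamma\le\tau^2$.

Records are read only in step 5, in disjoint blocks, and there are at most $C\Lambda^2/s^2$ of them. For small $c$, the parameters $M',v'$ and $b=R$ meet the size conditions of Theorem 5.1, including that of part (b). Privacy follows from Lemma 3.2(a).

**A noiseless iteration.** Call a quantity *negligible* if it is at most $s^{-C}e^{-\Lambda}$. The numbers $R,D,\Lambda,M,M'$ are all at most $s^{-C}$. We may assume $R^2e^{-\Lambda}\le1/(2K)$, since otherwise the accuracy claim is vacuous.

For $Z\sim N(0,1)$, put

$$\ell(u)=\mathbb E\,\ell_0(u+\tau Z),\qquad A(\eta)=\mathbb E_{\hat Q}\big[\phi\,\ell(\langle\eta,\phi\rangle)\big].$$

We have $e^u=\mathbb Ee^{u+\tau Z-\tau^2/2}$. If $|u|\le K$, this integrand agrees with $\ell_0(u+\tau Z)$ unless $|\tau Z|>1$. By Cauchy–Schwarz,

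$$|\ell(u)-e^u|\le Ce^{-1/(4\tau^2)}\le Ce^{-\Lambda}\qquad(|u|\le K).$$

The set where $|\langle\theta,\phi\rangle|>K$ has probability at most $e^{-\Lambda}$ under $P$ and under $Q$. Also $|\phi\,\ell(\langle\theta,\phi\rangle)|\le CR^2$ everywhere. It follows that $\mathbb E_Q[\phi\,\ell(\langle\theta,\phi\rangle)]$ differs negligibly from $m=\mathbb E_Q[\phi\,e^{\langle\theta,\phi\rangle}]$.

By Chebyshev's inequality, except with negligible probability, $\hat Q$ passes the eigenvalue check and $|A(\theta)-m|$ is negligible. Fix such a $\hat Q$, and define the deterministic sequence

$$\theta_0=0,\qquad\theta_{t+1}=\theta_t-\lambda\,(A(\theta_t)-m).$$

The Jacobian of $\lambda A$ is symmetric with eigenvalues in $[\gamma,1]$ everywhere. Thus

$$|\theta_{t+1}-\theta|\le(1-\gamma)|\theta_t-\theta|+\lambda|A(\theta)-m| .$$

After $\lceil\Lambda/\gamma\rceil$ steps, $|\theta_t-\theta|$ is negligible.

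**One round.** We claim that if $G\sim N(\theta_t,s^2I)$ at the start of a round, then the new $G$ is within negligible total variation of $N(\theta_{t+1},s^2I)$.

The vectors $G_1,G_2,G_3$ are independent with mean $\theta_t$. For each $x$, the difference $g_x-\langle\theta_t,\phi(x)\rangle$ is centered Gaussian with variance at most $2R^2s^2/\gamma$. Since $\gamma\tau^2/s^2\ge60\Lambda R^2$, its absolute value exceeds $\tau$ with probability at most $2e^{-15\Lambda}$. So, except with negligible probability,

$$|g_x-\langle\theta_t,\phi(x)\rangle|\le\tau\quad\text{for all }x\text{ in the support of }\hat Q. \tag{3}$$

Condition on a value of $G_2$ satisfying (3).

By Lemma 4.4, the check in step 3 fails with negligible probability. Up to this error, the pairs $(\tilde x_i,u_i)$ are i.i.d. copies of $(x,u)$, where $x\sim\hat Q$ and $u=\langle\theta_t,\phi(x)\rangle+\tau Z$. The definitions give the exact identity

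$$A(\theta_t)=\mathrm{Lin}(\theta_t)+\mathbb E\big[\phi(x)\,e_x(u)\big]. \tag{4}$$

By (3) and Taylor's theorem, $|e_x(u)|\le\frac12e^{K+1}\tau^2(1+|Z|)^2$. Clipping at $b_0$ therefore acts only when $|Z|>2\sqrt\Lambda$, and it changes the last expectation in (4) negligibly.

The clipped vectors have norm at most $b_0R$ and second moment matrix at most $vI$. So Theorem 5.1(a) applies to step 4. It also applies to step 5, because

$$\mathbb E_P\phi\phi^\top\preceq(Ke^K+R^2e^{-\Lambda})I\preceq v'I .$$

Thus, up to negligible total variation, $G_1$, $G_{\rm res}$ and $G_{\rm dat}$ are independent Gaussians. The affine combination of them in step 6 has covariance $\Xi$. By (4), its mean differs negligibly from $\theta_{t+1}$. The added noise brings the covariance to $s^2I$. The law $N(\theta_{t+1},s^2I)$ does not depend on $G_2$, so the claim follows.

**Conclusion.** The initial $G$ has law $N(\theta_0,s^2I)$. Each round applies a Markov kernel to $G$, so the errors add over rounds, and their sum is negligible. Replacing the last iterate by $\theta$ costs one more negligible error. ∎

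## 6 Replacing the Records: `PrivSample`

Fix a $K$-regular model of radius $R$, an integer $n\ge1$, and $\zeta\in(0,1/2]$. Put

$$L=\log\frac{2nR}{\epsilon_*\zeta},\quad\Lambda=C_0L,\quad h=\lfloor\log_2n\rfloor+1,\quad\sigma^2=\frac{C_1R^2\Lambda}{\epsilon_*^2},\quad s=\frac{c_2\epsilon_*}{R\Lambda^2}.$$

Here $C_1\ge8$ is a large absolute constant. The constant $c_2\le C_1^{-1/2}$ is small enough for Theorem 5.2, and $C_0\ge3$ is chosen last. Then $h+1\le\Lambda$ and $(h+1)\sigma^2s^2\le1$.

Write $\Gamma=N(\sigma^2\theta,\sigma^2I)$. For $T\in\mathbb R^D$, define

$$u_T(y)=\frac{\langle T,\phi(y)\rangle}{\sigma^2}-\frac{|\phi(y)|^2}{2\sigma^2}.$$

> **Algorithm 3.** `PrivSample`
>
> *Setup.* Run `GaussMLE`$(s)$ on an initial block of records. Split its output into $h+1$ vectors by Lemma 4.3(b), each with weight $\sigma^2s^2$. Multiply them by $\sigma^2$ to get $W_0,\dots,W_h$.
>
> For each of the remaining records $x_1,\dots,x_n$ in turn:
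>
> 1. Put $T=W_0+\phi(x_i)$. Draw and output $y_i$, with probability proportional to $Q(y)\exp([u_T(y)]_{K+1})$. Set $W_0\leftarrow T-\phi(y_i)$.
> 2. For $l=0,\dots,h-1$ in increasing order, if $2^l$ divides $i$, perform an *exchange of type $l$*:
> $$S\leftarrow W_l+W_{l+1},\qquad W_l\leftarrow S/2+N(0,\tfrac12\sigma^2I),\qquad W_{l+1}\leftarrow S-W_l .$$

**Lemma 6.1.** Suppose that $W_0,\dots,W_h$ start i.i.d. with law $\Gamma$, independently of $(x_1,\dots,x_n)\sim P^n$, where $P\in\mathcal P_{e^{-\Lambda}}$. Then the output is within total variation $Cne^{-\Lambda}$ of $P^n$.

*Proof.* First omit the clipping. If $(W_0,x)\sim\Gamma\otimes P$, the conditional law of $x$ given $T=W_0+\phi(x)$ is proportional to

$$Q(x)\,e^{\langle\theta,\phi(x)\rangle}\exp\Big(-\frac{|T-\phi(x)-\sigma^2\theta|^2}{2\sigma^2}\Big)\ \propto\ Q(x)\,e^{u_T(x)} .$$

So step 1 redraws the pair from its conditional law given $T$, which preserves $\Gamma\otimes P$. Likewise, an exchange redraws two independent $\Gamma$ vectors given their sum. By induction, after $i$ records, $(W_0,\dots,W_h,y_1,\dots,y_i)$ has law exactly $\Gamma^{h+1}\otimes P^i$.

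Now let $\pi_T$ and $\tilde\pi_T$ be the unclipped and clipped laws in step 1, and put $E_T=\{y:|u_T(y)|>K+1\}$. The two laws are proportional outside $E_T$. Their total variation distance is therefore at most

$$\max\{\pi_T(E_T),\tilde\pi_T(E_T)\}\le\pi_T(E_T)+e^{2K+2}Q(E_T).$$

We bound the expectation of each term in the unclipped run.

- For the first term, take $y\sim\pi_T$. Then $y$ has law $P$, and $T=\sigma^2\theta+\sigma\xi+\phi(y)$.
- For the second term, take $y\sim Q$ independent of $T=\sigma^2\theta+\sigma\xi+\phi(x)$.

In both cases $\xi$ is standard Gaussian and independent of $y$, and

$$|u_T(y)-\langle\theta,\phi(y)\rangle|\le\frac{|\langle\xi,\phi(y)\rangle|}{\sigma}+\frac{3R^2}{2\sigma^2}.$$

Since $\sigma^2\ge8R^2\Lambda$, the right side exceeds $1$ with probability at most $2e^{-\Lambda}$. So in both cases $y\in E_T$ with probability at most $3e^{-\Lambda}$. Couple the clipped and unclipped runs until they first disagree, and sum over the $n$ steps. ∎

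**Lemma 6.2.** For any fixed initial values $W_0,\dots,W_h$, the map from $(x_1,\dots,x_n)$ to $(y_1,\dots,y_n)$ is private.

*Proof.* We prove privacy of a longer transcript. It contains every $y_i$ and, for every exchange of type $l$, the new value of $W_l$. The records and the transcript so far determine the current state.

Let two databases differ in record $j$. Put $\Delta=\phi(x_j)-\phi(x_j')$, so that $|\Delta|\le2R$. Compare the two runs along a common transcript.

The runs agree until record $j$ is read. The exponents used to draw $y_j$ differ by at most $2R^2/\sigma^2$. That draw therefore contributes at most $4R^2/\sigma^2$ to the log density ratio.

From then on, the two states differ by $\Delta$ in exactly one vector, initially $W_0$. Call an exchange *affected* if it involves that vector. In an affected exchange of type $l$, the two means for the new $W_l$ differ by $\Delta/2$. The new $W_l$ is fixed by the transcript, so afterwards the discrepancy lies in $W_{l+1}$. An exchange of type $0$ follows every record, so no later $y_i$ contributes to the ratio.

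At most two exchanges of each type are affected. Indeed, for $l<h-1$, every second exchange of type $l$ is followed at once by one of type $l+1$. That exchange moves the discrepancy permanently beyond the reach of type $l$. Type $h-1$ occurs only once.

Which exchanges are affected depends only on $j$. Each has mean shift of norm at most $R$ and noise covariance $\sigma^2I/2$. Their total contribution to the log density ratio therefore has law $N(w^2/2,w^2)$, where

$$w^2\le4hR^2/\sigma^2\le4\epsilon_*^2/C_1 .$$

Except with probability $\delta$, the whole log ratio is at most $4R^2/\sigma^2+w^2/2+w\sqrt{2\log(1/\delta)}$. For large $C_1$ this is at most $\epsilon$, and Lemma 3.2(b) applies. ∎

Running times below count real arithmetic operations. Elementary functions, draws from standard distributions, and symmetric eigendecompositions are treated as exact primitives.

**Theorem 6.3.** For a $K$-regular model of radius $R$, and $C_0$ large enough in terms of $K$, `PrivSample` is a private $(n,r,\zeta)$-sampler for $\mathcal P_{e^{-\Lambda}}$ with

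$$r\le CR^2L^6/\epsilon_*^2 .$$

For fixed $K$, its expected number of operations, draws from $Q$, and evaluations of $\phi$ is polynomial in $n,R,1/\epsilon_*,1/\zeta$.

*Proof.* Privacy follows from Theorem 5.2, Lemma 6.2 and Lemma 3.2(a). The setup reads at most $C\Lambda^2/s^2\le CR^2L^6/\epsilon_*^2$ records.

By Theorem 5.2 and Lemma 6.1, the total variation error is at most $(s^{-C}+Cn)e^{-\Lambda}$, with $C$ independent of $C_0$. Since $\log(1/s)\le CL+2\log C_0$, the error is at most $\zeta$ for large $C_0$.

The setup handles $e^{O(\Lambda)}$ vectors and matrices, each of size $e^{O(\Lambda)}$, which is polynomial. Step 1 is rejection sampling from $Q$, with acceptance probability at least $e^{-2K-2}$. ∎

## 7 Significance and Power Results

### 7.1 Log-linear models

Let $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_d$ be the cells of a $d$-way table. A *hierarchical log-linear model* is specified by a list of sets of attributes. It requires $\log P$ to lie in the span $\mathcal V$ of the functions that depend only on the attributes in one listed set. It has $k=\dim\mathcal V-1$ free parameters, and we assume $k\ge1$. Examples are the saturated model, mutual independence, and the model with all two-way interactions.

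**Theorem 7.1.** Fix $B\ge2$. Take any hierarchical log-linear model with $k$ free parameters, and let $\mathcal P$ consist of its members with $1/B\le|\mathcal U|P(x)\le B$ for all cells $x$. For every $n\ge1$ and $\zeta\in(0,1/2]$, there is a private $(n,r,\zeta)$-sampler for $\mathcal P$ with

$$r\le C_B\,\frac{k\log^2(2/\delta)}{\epsilon^2}\,\log^6\frac{2nk}{\epsilon_*\zeta}.$$

For fixed $B$, its expected running time is polynomial in $n,k,\log|\mathcal U|,1/\epsilon_*,1/\zeta$.

Consequently, any test of level $\alpha$ on $n$ records, with null and alternative contained in $\mathcal P$, has a private version on $n+r$ records. That version has Type I error at most $\alpha+\zeta$, and its power is within $\zeta$ of the original power at every alternative.

*Proof.* Let $Q$ be uniform, and let the coordinates of $\phi$ be an orthonormal basis of $\mathcal V$ in $L^2(Q)$. Products of one-attribute orthonormal contrasts give an explicit such basis.

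The number $|\phi(x)|^2$ is the maximum of $f(x)^2$ over unit vectors $f\in\mathcal V$. Relabeling the levels of the attributes preserves $\mathcal V$ and $Q$, and it acts transitively on cells. So $|\phi(x)|^2$ is constant and equals its mean, $k+1$.

For $P\in\mathcal P$, write $\log(P/Q)=\langle\theta,\phi\rangle$. This function is bounded by $\log B$, and its $L^2(Q)$ norm is $|\theta|$. Hence $\mathcal P\subseteq\mathcal P_0$ with $K=\max\{1,\log B\}$ and $R^2=k+1$. Apply Theorem 6.3. The statement about tests follows as explained after Definition 4.1. ∎

For goodness of fit or independence against general alternatives in $\mathcal P$, use the saturated model. For testing independence of $d$ binary attributes against pairwise interactions, $k=O(d^2)$, although the table has $2^d$ cells.

Some restriction on rare cells is unavoidable. With $n$ real records, a cell of probability $1/n$ can be told from an empty cell with advantage at least $1-1/e$. Samples of size $N$ from these two populations can be coupled to differ in $N/n$ records on average. A private algorithm therefore has advantage at most $(\epsilon+\delta)N/n$. This forces $N=\Omega(n/(\epsilon+\delta))$ when $\zeta\le1/4$.

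### 7.2 Families far from uniform

Let $\nu$ be a measure on $\mathcal U$, and let $f:\mathcal U\to\mathbb R^k$. Put $P_\eta(x)\propto\nu(x)e^{\langle\eta,f(x)\rangle}$, and let $m(\eta)$ be the mean of $f$ under $P_\eta$.

**Theorem 7.2.** Let $\kappa,R\ge1$, and suppose $|f|\le R$. Let $\Theta$ be a known set such that for all $\eta\in\Theta$ and all unit vectors $w$,

$$\operatorname{Var}_\eta\langle w,f\rangle\ge1/\kappa,\qquad\mathbb E_\eta\exp\big(|\langle w,f-m(\eta)\rangle|/\kappa\big)\le2 .$$

For every $n\ge1$ and $\zeta\in(0,1/2]$, the class $\{P_\eta:\eta\in\Theta\}$ has a private $(n,r,\zeta)$-sampler with $r\le C_\kappa R^2L^6/\epsilon_*^2$, where $L$ is as in Section 6.

*Proof.* We privately learn a reference distribution and then apply Theorem 6.3. Constants here depend only on $\kappa$. Take $\Lambda$ from that theorem with $K=\max\{3,2\kappa^2\}$, radius $3R$, and error $\zeta/2$.

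Let $\eta$ be the true parameter. For a unit vector $w$, let $\chi$ be the cumulant generating function of $\langle w,f-m(\eta)\rangle$. The assumptions give $\chi'(0)=0$, $\chi''(0)\ge1/\kappa$, and $|\chi'''|\le C$ on $[0,1/(2\kappa)]$. By convexity, $\chi'(t)\ge c\min\{t,1\}$ for all $t\ge0$. Since $\chi'(t)=\langle w,m(\eta+tw)-m(\eta)\rangle$, we get

$$|m(\eta')-m(\eta)|\ge c\min\{|\eta'-\eta|,1\}\quad\text{for all }\eta'. \tag{5}$$

Average $f$ over $r_0$ records and add Gaussian noise with standard deviation $CR/(r_0\epsilon_*)$ in each coordinate. The result $\hat m$ is private. We have $k\le\kappa R^2$. By McDiarmid's inequality and Gaussian concentration, except with probability $2e^{-\Lambda}\le\zeta/2$,

$$|\hat m-m(\eta)|\le CR\sqrt{\Lambda/r_0}+CR(R+\sqrt\Lambda)/(r_0\epsilon_*).$$

For any small constant $c'$, a choice $r_0=O(R^2\Lambda^3/\epsilon_*)$ makes this at most $c'/\Lambda$.

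Choose $\hat\eta\in\Theta$ with $|m(\hat\eta)-\hat m|\le c'/\Lambda$, or a fixed element of $\Theta$ if there is none. Put $\Delta=\eta-\hat\eta$. On the event above, (5) gives $|\Delta|\le1/(3\kappa\Lambda)$ when $c'$ is small enough.

Let $Q=P_{\hat\eta}$ and $\phi=(1,f-m(\hat\eta))$. For every $\hat\eta\in\Theta$, this is a $K$-regular model of radius $3R$. Moreover $P_\eta=Qe^{\langle\theta,\phi\rangle}$ with $\theta=(-z,\Delta)$, where on the event above

$$z=\log\mathbb E_Qe^{\langle\Delta,f-m(\hat\eta)\rangle}\in[0,\log2].$$

Under each of $Q$ and $P_\eta$, the variable $\langle\Delta,f\rangle$ is within $1$ of its mean except with probability $2e^{-3\Lambda}\le e^{-\Lambda}$. The two means differ by at most $1$. Hence $P_\eta\in\mathcal P_{e^{-\Lambda}}$. Run `PrivSample` on the remaining records. ∎

**Corollary 7.3.** Fix $\omega\in[1/2,1)$ and let $d\ge2$. Consider the Ising models $P_\eta(x)\propto\exp(\sum_{i<j}\eta_{ij}x_ix_j)$ on $\{\pm1\}^d$, with $\eta$ symmetric and $\max_i\sum_{j\ne i}|\eta_{ij}|\le\omega$. For every $n$, this class has a private $(n,r,\zeta)$-sampler with $r=\tilde O(d^2/\epsilon^2)$.

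*Proof.* Take $f=(x_ix_j)_{i<j}$, so that $R^2=\binom d2$. We check the two conditions of Theorem 7.2.

The Hanson–Wright inequality for these models [AKPS19] implies that, for unit $w$,

$$\Pr[|\langle w,f-m(\eta)\rangle|\ge t]\le2e^{-c_\omega\min\{t,t^2\}}.$$

This gives the exponential moment condition.

For the variance, let $\Omega$ have unit diagonal and off-diagonal entries $\eta_{ij}$. It is positive definite by diagonal dominance. Given $x$, draw $z\sim N(\Omega x,\Omega)$. The joint density is proportional to $\exp(\langle z,x\rangle-z^\top\Omega^{-1}z/2)$. So given $z$, the spins are independent with variances $\operatorname{sech}^2z_i$. Keeping only the degree-two terms of the orthogonal expansion gives

$$\operatorname{Var}(\langle w,f\rangle\mid z)\ge\sum_{i<j}w_{ij}^2\operatorname{sech}^2z_i\operatorname{sech}^2z_j .$$

Since $|(\Omega x)_i|\le2$ and $\Omega_{ii}=1$, each pair satisfies $|z_i|,|z_j|\le4$ with probability at least $0.9$. Hence $\operatorname{Var}\langle w,f\rangle\ge0.9\operatorname{sech}^44$. ∎

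### 7.3 A lower bound for every model

**Theorem 7.4.** Let $f:\mathcal U\to\mathbb R^k$ satisfy $\mathbb E_Qf=0$, $\mathbb E_Qff^\top=I$ and $|f|\le R$. Let $\mathcal P$ contain the distributions $P_\eta\propto Qe^{\langle\eta,f\rangle}$ with $|\eta|\le t_0:=1/(100n^2R^3)$. Suppose that

$$\zeta\le10^{-5}n^{-3}R^{-4},\qquad\delta\le k/(100nR^2).$$

Then every private $(n,r,\zeta)$-sampler for $\mathcal P$ with $r\ge0$ has

$$r\ge\min\Big\{n,\ \frac{k}{8\epsilon^2}-1\Big\}.$$

This applies, with $Q$ uniform and $R^2=k$, to every class in Theorem 7.1 and Corollary 7.3.

*Proof.* Assume $N=n+r\le2n$. Let $S_X$ and $S_Y$ be the sums of $f$ over the input and over the output. We show that accuracy forces $S_Y$ to track $S_X$ closely, and that privacy limits how closely it can.

Fix a coordinate $j$, and let $\mathbb E_t$ denote expectation when $\eta$ is $t$ times the $j$th basis vector. Put

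$$F(t)=\mathbb E_t(S_Y)_j-n\,\mathbb E_tf_j .$$

Accuracy gives $|F|\le2nR\zeta$ on $[0,t_0]$.

For a bounded function $g$ of the sample, the second derivative of $\mathbb E_tg$ is $\mathbb E_t[(g-\mathbb E_tg)(S-\mathbb E_tS)^2]$, where $S$ is the sample sum of $f_j$. Applying this to both terms of $F$ gives $|F''|\le6n^2R^3$. Hence

$$|F'(0)|\le4nR\zeta/t_0+3n^2R^3t_0\le0.04 .$$

From now on take $\eta=0$. We have $F'(0)=\mathbb E[(S_Y)_j(S_X)_j]-n$. Summing over $j$ gives the first bound below, and accuracy gives the second:

$$\mathbb E\langle S_Y,S_X\rangle\ge k(n-0.04),\qquad\mathbb E|S_Y|^2\le nk+\zeta n^2R^2\le k(n+0.01).$$

Put $\hat S=(N/n)S_Y$. Since $\mathbb E|S_X|^2=Nk$, expanding the square gives

$$\mathbb E|\hat S-S_X|^2\le Nkr/n+0.2k\le k(2r+1). \tag{6}$$

Also $\mathbb E\langle\hat S,S_X\rangle\ge0.96Nk$. So some index $i$ has $\mathbb E\langle\hat S,f(x_i)\rangle\ge0.96k$.

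Let $V=\hat S-\sum_{l\ne i}f(x_l)$, and let $x'\sim Q$ be independent of everything else. Put

$$Z=\langle V,f(x_i)\rangle,\qquad Z'=\langle V,f(x')\rangle .$$

Then $\mathbb EZ\ge0.96k$ and $\mathbb EZ'=0$. By (6), $\mathbb EZ'^2=\mathbb E|V|^2\le4k(r+1)$. Both variables are bounded by $4nR^2$.

Swapping the names of $x_i$ and $x'$ shows that $Z'$ has the law that $Z$ would have if the sampler were given $x'$ in place of $x_i$. The laws of $Z$ and $Z'$ therefore satisfy the privacy inequality in both directions. Integrating their positive and negative tails gives

$$0.96k\le\mathbb EZ\le\sinh(\epsilon)\,\mathbb E|Z'|+8nR^2\delta\le2.4\,\epsilon\sqrt{k(r+1)}+0.08k .$$

Thus $r+1\ge k/(8\epsilon^2)$. ∎

## 8 Conclusion

For the models studied here, privacy costs a one-time payment of $\tilde O(k/\epsilon^2)$ records. Each of the next $n$ real records then yields one private synthetic record, and classical tests can be run on the output unchanged. At small inverse-polynomial $\zeta$ and $\delta$, and for $n\ge k/\epsilon^2\ge16$, this payment is optimal up to logarithmic factors.

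We have not optimized the constants or the powers of the logarithms, and we do not claim that the algorithm is practical as stated. Our results leave open whether the same cost is achievable under pure differential privacy, or under only a norm bound and a covariance lower bound on the sufficient statistic.
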